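\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{Average-Case Active Learning of Structured Labels with Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximation algorithms for average-case active learning with costs lose a factor logarithmic in the number of hypotheses. When a hypothesis is a sequence of $N$ labels, this factor is linear in $N$. We make it polylogarithmic. The prior may be any Markov chain. The $m$ questions may be any batches of full and partial label queries, with any costs, provided that each partial query either names the label or answers ``other''. If some adaptive strategy reaches expected error $\eta$ at expected cost $C$, our polynomial time algorithm reaches error $(1+\epsilon)\eta$ at cost $O(\epsilon^{-1}\log m\,\log(N/\eta))\,C$. For exact identification we obtain the ratio $O(\log m\log N+\rho)$, where $\rho$ is the ratio achievable for merely verifying a given labeling. For chain conditional random fields $\rho$ is logarithmic. The usual greedy rules lose a factor $\Omega(N)$ in this setting. Allowing any other kind of partial query, or a tree in place of the chain, makes approximation within an almost polynomial factor hard.
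\end{abstract}

\section{Motivation}

Consider a game of twenty questions in which the hidden object is the annotation of a long text, with one label for every word. The guesser owns a statistical model of the annotation, in which neighboring labels are correlated, and a price list of the questions an expert will answer. Confirming a proposed label may be cheap. Asking for a label outright may cost more, and a whole phrase may cost less than its words do separately. An answer is useful in two ways. It settles some labels, and it shows which cheap questions are now worth asking about the labels nearby. The guesser wants an accurate annotation for as little money as possible.

\citet{gb} introduced a model of average-case active learning broad enough to contain this game, and they singled out structured labels as a main reason to study partial label queries. They proved that a greedy rule is within $O(\log (1/\min_h\pi(h)))$ of the optimal expected cost, where $\pi$ is the prior. \citet{gnr} later obtained $O(\log n)$ for $n$ hypotheses, which is the best possible order in general.

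For structured labels these bounds say very little. With $N$ positions and $k$ labels there are up to $k^N$ hypotheses, so the ratio is $O(N\log k)$. An algorithm with this guarantee may pay for every word what the optimal strategy pays for the whole text. We will see that the greedy rule can really do so.

In this work we replace $N\log k$ by a product of two logarithms. The prior is an arbitrary Markov chain over label sequences, such as a hidden Markov model or a chain conditional random field (CRF) conditioned on its input. The following questions can be mixed freely and given arbitrary costs.
\begin{itemize}
\item \textbf{Full label queries} What is the label of word $i$?
\item \textbf{Partial label queries} Is word $i$ a noun? Is it a noun, a verb, or something else?
\item \textbf{Batch queries} Any list of queries of these two kinds, about any positions, sold at a single price.
\end{itemize}
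Our ratios do not depend on the costs, on the transition probabilities, or on how quickly the chain mixes. The algorithm is a greedy rule with two changes. Questions that are passed over keep credit for the benefit they would have brought, and prices are perturbed at random. We also show that the positive result does not extend to coarser partial queries or to trees.

\section{Preliminaries}

We begin with the result we build on. In the model of \citet{gb}, a target is drawn from a known distribution $\pi$ on a finite set $H$, and a question is a function on $H$ with a positive cost. The \emph{shrinkage} of a question is the probability that two independent draws from the current posterior answer it differently. Let $C^*$ be the least expected cost of identifying the target.

\begin{theorem}[Theorem 2 of \citep{gb}]
Always asking the question with the largest ratio of shrinkage to cost identifies the target at expected cost at most $12\,C^*\ln(1/\min_{h\in H}\pi(h))$.
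\end{theorem}

In our setting the target is a \emph{labeling} $Y=(Y_1,\dots,Y_N)\in[k]^N$. Its distribution $\pi$ is a Markov chain, given by an initial distribution and $N-1$ transition matrices. These may differ from each other and may contain zeros. We write $H$ for the support of $\pi$ and $n=|H|$. There are $m$ questions, and we assume $N,k,m\ge2$. A question $q$ has a cost $c_q>0$ and is a tuple of functions $(q_1,\dots,q_N)$ on $[k]$. Its answer on $y$ is
\[ q(y)=(q_1(y_1),\dots,q_N(y_N)). \]
A position that $q$ ignores has constant $q_i$. We say that $q_i$ \emph{names} the label $a$ if no other label has the value $q_i(a)$. A question is \emph{explicit} if, at each position, all the labels it does not name share one value, which we read as ``other''. The three kinds of queries listed above are explicit, and when $k\le3$ every question is. We assume questions are explicit unless we say otherwise. The property we use is
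\begin{equation}\label{eq:explicit}
q_i(a)\ne q_i(a') \quad\Longrightarrow\quad q_i \text{ names } a \text{ or names } a'.
\end{equation}
For an interval $I$ of positions, let $S(y,I)$ be the set of questions $q$ such that $q_i$ names $y_i$ for some $i\in I$.

Error is measured by $d(y,y')=\sum_i d_i(y_i,y'_i)$, where each $d_i$ is a pseudometric on $[k]$ and $d\le1$. The main example is the fraction of wrong labels. We write $d_I$ for the sum over $i\in I$. A \emph{query tree} $T$ has questions at its internal nodes and predictions at its leaves. On $y$ it asks a set of questions $A_T(y)$ and predicts $T(y)\in[k]^N$. Its cost and error are
\[ C(T)=\E\sum_{q\in A_T(Y)}c_q, \qquad \err(T)=\E\, d(Y,T(Y)). \]
A \emph{strategy} is a distribution over query trees. No limit is placed on the size of these trees or the time needed to find them. For our own algorithms, running time counts operations on real numbers.

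Every answer restricts each $Y_i$ to a subset of $[k]$. The posterior $\nu$ after any set of answers is therefore again a Markov chain. Call a position \emph{settled} if its label is constant under $\nu$, and call a maximal interval of unsettled positions a \emph{block}. By the Markov property, the restrictions of $Y$ to different blocks are independent under $\nu$. Let $\hat y_i$ minimize $\E_\nu d_i(Y_i,a)$ over $a\in[k]$, and define the posterior errors
\[ L_R=\E_\nu\, d_R(Y,\hat y), \qquad L=\sum_{\text{blocks } R}L_R=\E_\nu\, d(Y,\hat y). \]

For a block $R$, let $Y^R$ be $Y$ with its labels on $R$ replaced by an independent copy. Define the weight $W_R(y)=2L_R+d_R(y,\hat y)$, whose mean is $3L_R$. The \emph{block shrinkage} of $q$ is
\[ \Delta_q(R)=\E_\nu\big[W_R(Y)\,\mathbf 1\{q(Y)\ne q(Y^R)\}\big], \qquad \Delta_q=\sum_{\text{blocks } R}\Delta_q(R). \]
It is zero for a question that has already been asked. On $R$ the pair $(Y,Y^R)$ is a Markov chain with $k^2$ states, the event $q(Y)=q(Y^R)$ restricts each of its positions separately, and $W_R$ is additive over positions. So the forward-backward algorithm computes $\Delta_q$ in polynomial time.

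\begin{algorithm}[t]
\caption{Perturbed Dual Greedy Algorithm with horizon $Z$}
\begin{algorithmic}[1]
\STATE Draw independent exponential variables $\xi_q$ with mean $1$
\STATE $t\Leftarrow0$; for each $q$ set the price $p_q\Leftarrow c_q\ln(1+m\xi_q)$ and the credit $u_q\Leftarrow0$
\LOOP
\STATE Compute $\hat y$ and every $\Delta_q$ from the current posterior
\STATE $\tau\Leftarrow\min\{(p_q-u_q)/\Delta_q:\Delta_q>0\}$, or $\infty$ if there is no such $q$
\STATE \textbf{if} $t+\tau>Z$ \textbf{then return} $\hat y$
\STATE $t\Leftarrow t+\tau$; for each $q$ set $u_q\Leftarrow u_q+\tau\Delta_q$
\STATE Ask every unasked $q$ with $u_q=p_q$
\ENDLOOP
\end{algorithmic}
\label{alg:main}
\end{algorithm}

Our method is Algorithm \ref{alg:main}. It makes at most $m+1$ iterations. We view it in continuous time $t\in[0,Z]$: each question earns credit at the rate $\Delta_q$ and is asked when its credit reaches its price. Prices only guide the choice of questions. The algorithm is charged the true costs $c_q$. Throughout, $\lambda=\ln(m+1)$.

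\section{Cost and Error Bound}

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1]$ and $C,\epsilon>0$. Suppose some strategy has error at most $\eta$ and cost at most $C$. Then Algorithm \ref{alg:main} with $Z=4\lambda C/(\epsilon\eta)$ has expected error at most $(1+\epsilon)\eta$ and expected cost at most
\[ 24\,(1+1/\epsilon)\,\ln(m+1)\,\big(2+\ln(N^2/\eta)\big)\,C. \]
\end{theorem}

The analyses of \citet{dasgupta} and \citet{gb} show that spending the optimal cost once gains a constant number of bits about the target. A labeling has about $N\log k$ bits, so we need a different way to measure progress. We first show that, as long as our error exceeds that of a competing tree, the questions which that tree asks on the true labeling are earning credit. They can earn no more than their prices, and this limits how long our error stays large. We then bound the rate at which we spend. There the chain helps a second time, because the posterior can take exponentially many forms but a block is always one of at most $N^2$ intervals.

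The first lemma plays the part of Lemma 3 of \citep{gb}. It concerns a single block, and it does not mention costs.

\begin{lemma}\label{lem:path}
Fix a posterior $\nu$, a block $R$ and a query tree $T$. Let $o$ be a value of the labels outside $R$ that has positive probability. There is a set $B$ of questions with $\Pr_\nu[B\subseteq A_T(Y)\mid o]>1/2$ and
\[ 2\sum_{q\in B}\Delta_q(R)\ \ge\ L_R-\E_\nu[d_R(Y,T(Y))\mid o]. \]
\end{lemma}
\begin{proof}
Condition on $o$ throughout. This does not change the joint distribution of $Y$ and $Y^R$ on $R$. The event $q(Y)\ne q(Y^R)$ depends only on those labels, so $L_R$ and $\Delta_q(R)$ are unchanged as well.

The nodes of $T$ that are reached with probability greater than $1/2$ form a path from the root. Let $B$ be the set of questions on this path. All of them are asked whenever the last node of the path is reached, which gives the first claim. Say two labelings are \emph{separated} if some question in $B$ distinguishes them. By the union bound,
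\begin{equation}\label{eq:union}
\sum_{q\in B}\Delta_q(R)\ \ge\ \E\big[W_R(Y);\ Y \text{ and } Y^R \text{ are separated}\big].
\end{equation}

\noindent\underline{\textbf{Case one:} the path ends at an internal node}

Every labeling $y$ leaves the path at some node. The labelings not separated from $y$ leave it for the same child, so together they have probability at most $1/2$. Hence \eqref{eq:union} is at least $\frac12\E W_R(Y)=\frac32L_R$.

\noindent\underline{\textbf{Case two:} the path ends at a leaf}

Let $\tilde y$ be the prediction at this leaf, let $\Omega$ be the event that $Y$ reaches it, and let $\beta=\Pr[\Omega^c]<1/2$. A labeling that misses the leaf is separated from every labeling that reaches it. So \eqref{eq:union} gives
\begin{equation}\label{eq:leaf}
2\sum_{q\in B}\Delta_q(R)\ \ge\ \E[W_R(Y);\Omega^c]=2\beta L_R+\E[d_R(Y,\hat y);\Omega^c].
\end{equation}
Put $D=\E\, d_R(Y,\tilde y)$. The choice of $\hat y$ gives $D\ge L_R$, and the triangle inequality gives $d_R(\hat y,\tilde y)\le L_R+D$. Using the triangle inequality once more,
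\begin{align*}
\E\, d_R(Y,T(Y)) &\ge D-\E[d_R(Y,\tilde y);\Omega^c]\\
&\ge D-\E[d_R(Y,\hat y);\Omega^c]-\beta(L_R+D)\\
&\ge (1-2\beta)L_R-\E[d_R(Y,\hat y);\Omega^c].
\end{align*}
Adding this to \eqref{eq:leaf} proves the lemma.
\end{proof}

\begin{corollary}\label{cor:credit}
For every posterior $\nu$ and query tree $T$,
\[ L\le\E_\nu\, d(Y,T(Y))+4\,\E_\nu\sum_{q\in A_T(Y)}\Delta_q. \]
If $T$ has zero error and $G$ is a set of labelings with $\nu(G)\ge3/4$, then
\[ L\le 8\,\E_\nu\Big[\mathbf 1\{Y\in G\}\sum_{q\in A_T(Y)}\Delta_q\Big]. \]
\end{corollary}
\begin{proof}
Given $o$, the mean of $\sum_{q\in A_T(Y)}\Delta_q(R)$ is at least $\frac12\sum_{q\in B}\Delta_q(R)$. Apply Lemma \ref{lem:path}, average over $o$, and sum over blocks to get the first bound. If $T$ has zero error, the lemma shows that $\sum_{q\in A_T(Y)}\Delta_q(R)\ge L_R/2$ with probability greater than $1/2$. This event and $Y\in G$ then hold together with probability at least $1/4$. Summing over blocks gives the second bound.
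\end{proof}

We now follow a run of the algorithm. Let $\F_t$ be generated by all the $\xi_q$ and by the questions and answers up to and including time $t$. Write $\nu_t$, $\hat y(t)$, $L(t)$, $\Delta_q(t)$ and $u_q(t)$ for the quantities at time $t$. Once the $\xi_q$ are fixed, the labelings that produce a given history are exactly those consistent with its answers. As $Y$ is independent of the $\xi_q$, its distribution given $\F_t$ is $\nu_t$.

For use in Section \ref{sec:exact}, we allow a run to be \emph{frozen}. This means that a rule which looks only at the current posterior may stop all further credit from some time $\sigma$ on. If it does not, $\sigma=\infty$. The \emph{accumulated error} is
\[ \Lambda=\E\int_0^{\min(\sigma,Z)}L(t)\,dt. \]
For $t\le Z$ the choice of $\hat y(Z)$ gives $L(Z)\le\E[d(Y,\hat y(t))\mid\F_Z]$. Since $\{\sigma>t\}\in\F_t$, it follows that $\E[L(Z);\sigma>Z]\le\E[L(Z);\sigma>t]\le\E[L(t);\sigma>t]$. Integrating over $t$,
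\begin{equation}\label{eq:final}
\E[L(Z);\sigma>Z]\le\Lambda/Z.
\end{equation}

\begin{lemma}\label{lem:error}
For every query tree $T$, $\Lambda\le Z\err(T)+4\lambda\,C(T)$.
\end{lemma}
\begin{proof}
Apply Corollary \ref{cor:credit} to $\nu_t$ on the event $\sigma>t$, take expectations, and integrate over $t$. Each $\Delta_q(t)$ is $\F_t$-measurable, and its integral up to $\min(\sigma,Z)$ is $u_q(Z)\le p_q$. Therefore
\[ \Lambda\le Z\err(T)+4\,\E\sum_{q\in A_T(Y)}p_q. \]
The prices are independent of $Y$, and $\E p_q\le c_q\ln(1+m\,\E\xi_q)=\lambda c_q$ by Jensen's inequality.
\end{proof}

It remains to bound the cost in terms of $\Lambda$. Define the \emph{exposure} of $q$ by
\[ x_q(t)=\frac{e^{u_q(t)/c_q}-1}{m}. \]
Exposure is continuous and nondecreasing. Question $q$ is asked when $x_q$ reaches $\xi_q$, and $x_q$ is constant afterwards. For a set $S$ of questions, let $X_S$ be the value of $\sum_{q\in S}x_q(t)$ at the first time a question in $S$ is asked, or at time $Z$ if none is.

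\begin{lemma}\label{lem:clock}
Condition on $Y=y$. For every question $q$, $\Pr[q\text{ is asked}]=\E\, x_q(Z)$. For every fixed set $S$ and every $a\ge0$, $\Pr[X_S>a]\le e^{-a}$.
\end{lemma}
\begin{proof}
Fix $S$ and condition also on $\xi_q$ for all $q\notin S$. Let $h_q(t)$ be the exposures in the run where $\xi_q=\infty$ for all $q\in S$. These curves are now deterministic, and the actual run follows them until it first asks a question in $S$.

If $S=\{q\}$ and $h=h_q(Z)$, then $q$ is asked exactly when $\xi_q\le h$, and $x_q(Z)=\min(\xi_q,h)$. The first claim follows because $\Pr[\xi_q\le h]$ and $\E\min(\xi_q,h)$ both equal $1-e^{-h}$.

For the second claim, let $t_a\le Z$ be the first time at which $\sum_{q\in S}h_q(t_a)=a$. If there is no such time then $X_S<a$. Otherwise $X_S>a$ requires $\xi_q>h_q(t_a)$ for all $q\in S$, which has probability $e^{-a}$.
\end{proof}

\begin{lemma}\label{lem:cost}
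For every $K\ge0$, the expected cost of the run is at most $6(K+1)\Lambda+6ZN^2e^{-K}$.
\end{lemma}
\begin{proof}
While credit is being earned, $c_q\,x_q'(t)=\Delta_q(t)\,(x_q(t)+1/m)$. By Lemma \ref{lem:clock} the expected cost is therefore
\begin{equation}\label{eq:rate}
\sum_qc_q\,\E\, x_q(Z)=\E\int_0^{\min(\sigma,Z)}\sum_q\Delta_q(t)\Big(x_q(t)+\frac1m\Big)\,dt.
\end{equation}
Let $X=\max_I X_{S(Y,I)}$, where $I$ ranges over all intervals. Given $Y$, this is a maximum over at most $N^2$ fixed sets. Lemma \ref{lem:clock} gives $\Pr[X>a]\le N^2e^{-a}$, and so $\E(X-K)_+\le N^2e^{-K}$.

Fix a time $t<\min(\sigma,Z)$, condition on $\F_t$, and consider a block $R$. Put
\[ \phi_R(y)=\sum_{q\in S(y,R)}x_q(t). \]
No question in $S(Y,R)$ has been asked yet, since its answer would have settled a position of $R$. Hence $\phi_R(Y)\le X$. By \eqref{eq:explicit}, a question that distinguishes $Y$ from $Y^R$ belongs to $S(Y,R)$ or to $S(Y^R,R)$. Thus
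\[ \sum_q\Delta_q(R)\Big(x_q(t)+\frac1m\Big)\le\E\big[W_R(Y)\,\big(1+\phi_R(Y)+\phi_R(Y^R)\big)\,\big|\,\F_t\big]. \]
Given $\F_t$, the variable $\phi_R(Y^R)$ is independent of $W_R(Y)$ and has the same distribution as $\phi_R(Y)$. Its term therefore contributes $3L_R\,\E[\phi_R(Y)\mid\F_t]$, and the right side is at most
\[ \E\big[(W_R(Y)+3L_R)(1+X)\mid\F_t\big]. \]
The sum of $W_R(Y)+3L_R$ over blocks is $V=5L(t)+d(Y,\hat y(t))$. We have $0\le V\le6$ and $\E[V\mid\F_t]=6L(t)$. So the integrand in \eqref{eq:rate} is at most
\[ \E[V(1+X)\mid\F_t]\le6(K+1)L(t)+6\,\E[(X-K)_+\mid\F_t]. \]
Taking expectations and integrating over $t$ finishes the proof.
\end{proof}

Theorem \ref{thm:main} is the case $Z=4\lambda C/(\epsilon\eta)$ of the next theorem.

\begin{theorem}\label{thm:anytime}
Let $\eta\in(0,1]$, and suppose some strategy has error at most $\eta$ and cost at most $C$. For every $Z>0$, Algorithm \ref{alg:main} has expected error at most $\eta+4\lambda C/Z$ and expected cost at most
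\[ 6\,\big(2+\ln(N^2/\eta)\big)\,(\eta Z+4\lambda C). \]
\end{theorem}
\begin{proof}
Here $\sigma=\infty$. Averaging Lemma \ref{lem:error} over the trees of the strategy gives $\Lambda\le\eta Z+4\lambda C$. The expected error is $\E L(Z)$, which is bounded by \eqref{eq:final}. For the cost, take $K=\ln(N^2/\eta)$ in Lemma \ref{lem:cost}. Its last term is then $6\eta Z$.
\end{proof}

The order in which questions are asked does not depend on $Z$. The parameters $C$, $\eta$ and $\epsilon$ only decide when to stop, so one process is competitive along the whole tradeoff between cost and error.

Explicitness was used only in Lemma \ref{lem:cost}. Without it, let $X$ be the maximum of $X_S$ over the $n$ sets $S=\{q:q(Y)\ne q(y')\}$ with $y'\in H$. No question that distinguishes $Y$ from $Y^R$ has been asked, so their total exposure is at most this $X$. The same proof then gives both theorems with $n$ in place of $N^2$. Taking $N=1$ shows that the algorithm also applies to the unrestricted questions of \citep{gb}. Explicit questions are what reduce $n$ to $N^2$.

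\section{Exact Identification Bound}\label{sec:exact}

We now return to the original goal of identifying $Y$ with certainty. Assume $n\ge2$ and that every two labelings in $H$ are distinguished by some question. Let $d$ be the fraction of wrong labels, let $T^*$ be a cheapest tree with zero error, and let $C^*=C(T^*)$. Write $c_{\min}$ and $c_{\max}$ for the smallest and largest costs.

A \emph{certificate} for $y\in H$ is a set of questions that distinguishes $y$ from every other labeling in $H$. A \emph{$\rho$-certifier} is a polynomial time algorithm which, given $y$, finds a certificate whose cost is within a factor $\rho$ of the minimum. This task involves no adaptivity and no probabilities. We show that, apart from a polylogarithmic term, it is the only obstacle to exact identification.

Algorithm \ref{alg:exact} alternates between guessing and certifying with a doubling budget $b$. It stops as soon as a single labeling in $H$ is consistent with the answers, so it is never wrong. Let
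\[ \alpha=384\,\lambda\,\big(2+\ln(8N^3)\big). \]

\begin{algorithm}[t]
\caption{Exact Identification Algorithm}
\begin{algorithmic}[1]
\STATE $b\Leftarrow c_{\min}$
\REPEAT
\STATE Run Algorithm \ref{alg:main} from the current posterior with fresh $\xi_q$ and $Z=64N\lambda b$, abandoning the run if its next question would take its cost above $\alpha b$
\STATE If it returns $\hat y\in H$, compute a certificate for $\hat y$, and ask it if it costs at most $\rho b$
\STATE $b\Leftarrow2b$
\UNTIL{only one labeling in $H$ is consistent with the answers}
\end{algorithmic}
\label{alg:exact}
\end{algorithm}

\begin{lemma}\label{lem:round}
Consider a round with budget $b$ that starts from the posterior $\nu$. Let $G$ be the set of labelings on which $T^*$ spends at most $b$. The round fails to identify $Y$ with probability at most $1/4+5\nu(G^c)$.
\end{lemma}
\begin{proof}
For the analysis, remove the spending limit and freeze the run at the first time $\sigma$ with $\nu_\sigma(G)<3/4$. The posterior of the frozen run satisfies $\E\,\nu_Z(G^c)=\nu(G^c)$, and $\nu_Z(G^c)>1/4$ whenever $\sigma\le Z$. So
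\[ \Pr[\sigma\le Z]\le4\nu(G^c). \]
Before time $\sigma$ the second bound of Corollary \ref{cor:credit} applies. Integrating it as in Lemma \ref{lem:error},
\[ \Lambda\le8\,\E\Big[\mathbf 1\{Y\in G\}\sum_{q\in A_{T^*}(Y)}p_q\Big]\le8\lambda b. \]
By Lemma \ref{lem:cost} with $K=\ln(8N^3)$, the frozen run has expected cost at most $48(K+1)\lambda b+48\lambda b=\alpha b/8$. It therefore spends more than $\alpha b$ with probability at most $1/8$. A wrong guess has $d(Y,\hat y)\ge1/N$, so \eqref{eq:final} gives
\[ \Pr[\sigma>Z\text{ and }\hat y(Z)\ne Y]\le N\Lambda/Z\le1/8. \]

Suppose that none of these three events occurs and that $Y\in G$. Then the real run agrees with the frozen run and returns $Y$. The set $A_{T^*}(Y)$ is a certificate for $Y$ of cost at most $b$. The certifier thus finds one of cost at most $\rho b$, and asking it identifies $Y$.
\end{proof}

\begin{theorem}\label{thm:exact}
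Given a $\rho$-certifier, Algorithm \ref{alg:exact} identifies $Y$ in expected polynomial time, and its expected cost is at most
\[ 42(\alpha+\rho)\,C^*=O(\log m\log N+\rho)\,C^*. \]
\end{theorem}
\begin{proof}
Let $b_j=2^jc_{\min}$ for $j\ge0$. Let $s_j$ be the probability that round $j$ is started, and let $v_j$ be the probability that $T^*$ spends more than $b_j$. Averaging Lemma \ref{lem:round} over the histories that reach round $j$ gives $s_{j+1}\le s_j/4+5v_j$. The budgets below any number $c$ sum to at most $2c$, so $\sum_jb_jv_j\le2C^*$. Also $b_0\le C^*$, because $T^*$ asks at least one question. For every $J$,
\[ \sum_{j\le J}b_js_j\le b_0+\frac12\sum_{j\le J}b_js_j+10\sum_jb_jv_j. \]
Hence $\sum_jb_js_j\le42C^*$. Round $j$ costs at most $(\alpha+\rho)b_j$, which gives the cost bound. Once $b_j\ge mc_{\max}$, each round succeeds with probability at least $3/4$. The expected number of rounds is therefore $O(\log(mc_{\max}/c_{\min}))$.
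\end{proof}

We give certifiers for two cases. For a question $q$, let $P(q)$ be the set of pairs $(i,a)$ such that $q_i$ names $a$ but does not name every label. The \emph{width} of $q$ is $|P(q)|$. Any batch of full label queries has width $0$, and ``Is label $i$ equal to $a$?'' has width at most $1$.

\begin{lemma}\label{lem:cert}
If $H=[k]^N$, there is a $(1+\ln(Nk))$-certifier. For arbitrary $H$, if every question has width at most $r$, there is a $(2+4\ln N+2r)$-certifier.
\end{lemma}
\begin{proof}
We use the fact that greedy set cover on $s$ elements costs at most $1+\ln s$ times any fractional cover \citep{chvatal}. If $H=[k]^N$, a set of questions is a certificate for $y$ exactly when, for every $i$ and $a\ne y_i$, it contains a question with $q_i(a)\ne q_i(y_i)$. This is a set cover problem with fewer than $Nk$ elements.

For the second claim, call $y'\in H$ a \emph{detour on} an interval $I$ if it differs from $y$ at exactly the positions of $I$. Take any labeling in $H\setminus\{y\}$ and a maximal interval on which it differs from $y$. Copying that piece into $y$ uses only transitions of positive probability, so it produces a detour. A question that distinguishes this detour from $y$ also distinguishes the original labeling from $y$. It thus suffices to distinguish $y$ from all detours.

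By \eqref{eq:explicit}, $q$ distinguishes $y$ from a detour $y'$ on $I$ if and only if $q\in S(y,I)$ or $(i,y'_i)\in P(q)$ for some $i\in I$. For $z\ge0$ put $\ell(i,a)=\sum_{q:(i,a)\in P(q)}z_q$, and minimize $\sum_qc_qz_q$ subject to
\[ \sum_{q\in S(y,I)}z_q+\sum_{i\in I}\ell(i,y'_i)\ge1\qquad\text{for every interval $I$ and every detour $y'$ on $I$}. \]
The optimum $\zeta$ is at most the cost of any certificate. One shortest path computation for each $I$ finds a violated constraint, so this linear program can be solved in polynomial time.

Call $I$ \emph{heavy} if $\sum_{q\in S(y,I)}z_q\ge1/2$. Then $2z$ fractionally covers the heavy intervals. Greedy set cover picks questions of total cost at most $2(1+2\ln N)\zeta$ that include a member of $S(y,I)$ for every heavy $I$. Call position $i$ \emph{free} if no picked question names $y_i$ there. The only detours that can remain are those on intervals of free positions. Such an interval is not heavy, so each of these detours has $\ell$-length at least $1/2$.

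These detours are the source-to-sink paths of a digraph whose other vertices are the pairs $(i,a)$ with $i$ free and $a\ne y_i$. Its inner arcs are the transitions of positive probability. The source is joined to $(i,a)$ if $a$ can follow $y_{i-1}$, or, for $i=1$, if $a$ can start the chain. The pair $(i,a)$ is joined to the sink if $i=N$ or $y_{i+1}$ can follow $a$. Give $(i,a)$ the cost of the cheapest $q$ with $(i,a)\in P(q)$. If there is no such $q$, the vertex may not be cut, and $\ell(i,a)=0$. Now $2\ell$ is a fractional vertex cut of cost at most $2r\zeta$. By the max-flow min-cut theorem, a minimum vertex cut costs no more than this. Adding its questions completes the certificate.
\end{proof}

\begin{corollary}\label{cor:exact}
Exact identification has approximation ratio $O(\log m\log N+\log k)$ when every labeling has positive probability, as in a CRF. It has ratio $O(\log m\log N+r)$ for every Markov chain when the questions have width at most $r$.
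\end{corollary}

\section{Lower Bounds}

We first show that the bounds above are out of reach for the familiar greedy rules. The prior in this example is uniform on $H$, so the rounding of the prior used in \citep{gb} leaves it unchanged.

\begin{theorem}\label{thm:greedy}
There are instances of size polynomial in $N$, with explicit questions and $C^*\le9N$, on which the following holds. A rule that maximizes shrinkage, information gain, or the expected drop in the number of wrong labels, divided by cost, spends $N^2$ to identify $Y$. It spends $\Omega(N^2)$ even to reach error $1/2$.
\end{theorem}
\begin{proof}
Let $w=8N$ and $s_0=1$. Let $s_1,\dots,s_N$ be independent and uniform on $[w]$, and put $Y_i=(s_{i-1},s_i)$. For each $i$ and each $a\in[w]$ there are two questions. The \emph{forward} question costs $N$ and names $Y_i$ if its first coordinate is $a$. The \emph{backward} question costs $1$ and names $Y_i$ if its second coordinate is $a$. Otherwise they answer ``other''. Trying all backward questions at position $N$ reveals $Y_N$, and each earlier label then takes one more backward question. So $C^*\le w+N=9N$.

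Suppose $s_0,\dots,s_{i-1}$ are known and nothing else is. The forward question for $(i,s_{i-1})$ reveals exactly $s_i$. Its three scores are at least $7/8$, $\ln w$ and $7/8$, at cost $N$. Every other question with an uncertain answer names a label with probability $1/w$, and then gives one of at most $w$ answers. Its shrinkage is at most $2/w$, and its information gain is at most $(1+2\ln w)/w\le3(\ln w)/w$. It affects the marginals of at most three positions, and raises the expected accuracy at each by at most $1/w$. Since $3/w<7/(8N)$, all three rules prefer the forward question. They therefore ask $N$ forward questions in turn. After $j$ of them the error is still at least $\frac78(1-j/N)$.
\end{proof}

Next we consider arbitrary polynomial time algorithms. If the labels are independent fair bits and the questions are batches of full label queries, exact identification is set cover on $N$ elements. So for fixed $\gamma>0$ the ratio $(1-\gamma)\ln N$ is NP-hard to achieve \citep{ds}, and one logarithm in Corollary \ref{cor:exact} is necessary.

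Dropping one of our assumptions has a much larger effect. An instance of \textsc{Min-Rep} is a bipartite graph on a vertex set $U_0$, whose edges are partitioned into nonempty classes $E_1,\dots,E_J$. A set $U\subseteq U_0$ \emph{covers} class $j$ if it contains both ends of some edge in $E_j$, and it is a \emph{cover} if it covers every class. For each fixed $\gamma>0$, satisfiability reduces in quasi-polynomial time to approximating the smallest cover within $2^{\log^{1-\gamma}|U_0|}$ \citep{kortsarz}.

\begin{theorem}\label{thm:hard}
Fix $\gamma\in(0,1)$ and let $M$ be the input size. Unless NP has randomized quasi-polynomial time algorithms, no randomized polynomial time algorithm achieves any of the following with $f=2^{\log^{1-\gamma}M}$, even for unit costs.
\begin{enumerate}
\item[(a)] Error $2\eta$ at cost $fC$, given that error $\eta$ at cost $C$ is possible, for Markov chains with $k=4$ and questions that need not be explicit.
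\item[(b)] The same guarantee for Markov trees with $k=4$ and batches of full label queries.
\item[(c)] Exact identification at cost $fC^*$, for Markov chains of arbitrary support and explicit questions of arbitrary width.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we build an instance with $M$ polynomial in $|U_0|$ and one question for each vertex. We show that simulating the supposed algorithm finds, with constant probability, a cover within $O(f)$ of the smallest size $\mathrm{opt}$. This contradicts the hardness of \textsc{Min-Rep} with $\gamma/2$ in place of $\gamma$.

(a) Draw independent fair bits $b_j$ for the classes and $g_e$ for the edges. For $e=uv\in E_j$, put $s_{e,u}=g_e$ and $s_{e,v}=g_e\oplus b_j$. The chain has one segment for each class. Segment $j$ begins with a \emph{head} labeled $(b_j,0)$. For each $e=uv\in E_j$ it then has two consecutive positions labeled $(b_j,s_{e,u})$ and $(b_j,s_{e,v})$. This is a Markov chain with four labels. The question for $u$ returns the second coordinate $s_{e,u}$ for every edge $e$ at $u$. The error is the fraction of heads labeled wrongly, and $\eta=1/(8J)$.

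Asking a cover gives zero error, so we may take $C=\mathrm{opt}$, trying all $|U_0|$ possible values. Let $U$ be the set of questions asked by a strategy of error at most $2\eta$. Consider a transcript in which $U$ does not cover class $j$. It contains at most one bit from each edge of $E_j$, so $b_j$ is still uniform, and head $j$ is wrong with probability at least $1/2$. The expected number of wrong heads is at most $2\eta J=1/4$. Hence $U$ is a cover with probability at least $1/2$. By Markov's inequality, it is a cover of size at most $4fC$ with probability at least $1/4$.

(b) Arrange the same bits in a tree. A root with constant label has the heads as children. Head $j$ has a child labeled $(b_j,g_e)$ for each $e=uv\in E_j$, and this child has two leaves labeled $s_{e,u}$ and $s_{e,v}$. The questions of (a) are now batches of full label queries on leaves, and the argument is unchanged.

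(c) Draw an index $j$ that is $0$ with probability $1-1/|U_0|$ and otherwise uniform on $[J]$. Put $E_0=\emptyset$. There is one position for each edge $e$. If $e\notin E_j$ its label is $(j,*)$. If $e\in E_j$ its label is $(j,u)$, where $u$ is an independent uniformly random end of $e$. This is a Markov chain because every label contains $j$. The question for $u$ names, at every position, the labels with second coordinate $u$, and otherwise answers ``other''.

All questions together identify $Y$. A set $U$ is a certificate for the labeling $y^0$ with $j=0$ exactly when it is a cover. Asking a smallest cover, and then all other questions if some label was named, shows $C^*\le\mathrm{opt}+1$. Any exact strategy asks a cover on $y^0$. Since $\pi(y^0)\ge1/2$, the expected size of this cover is at most twice the cost of the strategy.
\end{proof}

A function on $[k]$ that violates explicitness has two values which are each shared by at least two labels. The reduction in (a) can be carried out on four such labels. Thus permitting any one such function in batches already gives hardness, and explicit questions are exactly the kind for which a bound like Theorem \ref{thm:main} is possible.

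\section{Related Work}

\begin{table}[t]
\begin{center}
\begin{small}
\begin{tabular}{|l|lllll|}
\hline
& Prior & Partial & Batch & Goal & Result\\
\hline
\citet{gb} & listed & Y & Y & exact & $O(\log(1/\min_h\pi(h)))$\\
\citet{gnr} & listed & Y & Y & exact & $O(N\log k)$\\
\citet{kg} & chain & N & N & local reward & optimal\\
This paper & chain & Y & Y & error $(1+\epsilon)\eta$ & $O(\epsilon^{-1}\log m\log(N/\eta))$\\
This paper & chain & Y & Y & exact & $O(\log m\log N+\rho)$\\
\hline
\end{tabular}
\end{small}
\end{center}
\caption{Approximation ratios for $N$ positions, $k$ labels and $m$ questions. A listed prior is given one labeling at a time. When all labelings are possible, $\log(1/\min_h\pi(h))\ge N\log k$. The first two rows allow arbitrary questions, and the last two require explicit ones.}
\label{tab:prev}
\end{table}

Table \ref{tab:prev} compares our bounds with the closest earlier ones. For a listed hypothesis class, the analysis of \citet{dasgupta} was extended to costs and multiway answers by \citet{gb}, and \citet{gnr} removed the dependence on the prior. Other algorithms with logarithmic ratios appear in \citep{cls,nkn,szyfelbein}. All these ratios grow with $\log n$. To our knowledge, ours are the first that are polylogarithmic in $N$ for arbitrary Markov priors with partial label or batch queries.

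\citet{kg} compute optimal adaptive plans on chains by dynamic programming, for a wider class of objectives than ours. They use the same independence between blocks. Their method needs each query to reveal exactly one label, so that a subproblem is described by its two end labels and a budget. An answer of ``other'' leaves behind one of exponentially many posteriors, and a batch ties different blocks together. They also prove that exact optimization on polytrees is hard, and they point to approximation as the natural next step. Empirical work on sequence labeling and partial labels \citep{settles,hu} uses scores like those in Theorem \ref{thm:greedy}.

Several parts of our algorithm come from elsewhere. Letting questions accumulate credit is the adaptive dual greedy method of \citet{dhk}, who use it for stochastic submodular cover with independent answers. Exponentially growing exposure with random thresholds follows the approach to online set cover of \citet{aaabn}, and our product of two logarithms has the same origin as theirs. Rounding with exponential variables is used by \citet{bns}. Weighting pairs of posterior samples by a distance appears in \citet{td}. The recurrence over doubling budgets in Theorem \ref{thm:exact} is a standard device for latency problems \citep{inz}. What we add is the link between these covering methods and a correlated, exponentially large hypothesis class. Lemma \ref{lem:path} gives a covering constraint for each block that every adaptive competitor must meet. Lemma \ref{lem:cost} shows that rounding all these constraints involves only $N^2$ sets determined by the true labeling.

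\section{Implications}

For annotation, a whole corpus with a hidden Markov or chain CRF model is a single Markov chain, obtained by concatenating its sentences. Confirmations of single tags, choices from short menus, and labels for phrases or groups of sentences can all be offered together. No relation between their prices is needed. Theorem \ref{thm:main} competes with every way of combining them, including strategies that buy an answer only to learn which question to ask next. The guarantee is relative to the given model, and the running time is polynomial in the length of the price list.

For tracking, let $Y_i$ be the location of a moving object at time $i$, and let $d_i$ be a scaled distance between locations. A sensor log that reports the location whenever the object is in range is an explicit question. Theorem \ref{thm:main} then chooses which logs to retrieve in order to reconstruct the trajectory.

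For search, consider a random source-to-sink path in a directed acyclic graph, drawn with probability proportional to a product of arc weights. Fix a topological order, and let $Y_i$ be the arc of the path that crosses the $i$th gap in this order. This is a Markov chain, and testing whether an arc is used has width at most one. By Corollary \ref{cor:exact}, the path can be identified with arbitrary test costs at $O(\log^2 s)$ times the optimal expected cost, where $s$ is the size of the graph. The number of paths may be exponential in $s$.

\section{Open Problems}

A logarithmic gap remains between Corollary \ref{cor:exact} and the hardness of set cover. In online set cover the second logarithm is caused by an adversary who chooses the constraints. Here they come from a known prior. Is a single logarithm enough?

The reductions in Theorem \ref{thm:hard} use questions that touch many distant positions. They leave open the case of parse trees in which each question concerns one short phrase, and the case of chains in which each question is an arbitrary function of a single label.

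Finally, our ratios depend on $m$ only through $\log m$, but the algorithm keeps a credit for every question. It would be useful to simulate it when the batches are given implicitly, for example as all sets of a given size with a common setup cost.

\end{document}
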